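# Approximate Max-Weight Scheduling in a TDD Wireless Network with Interference Alignment: Larger Stability Fractions and Their Conditional Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $N$ transmitter–receiver pairs that use interference alignment over a limited backhaul and pay for channel probing, under the product-form rate model of Deghel, Assaad, Debbah and Ephremides. For general path losses, these authors gave an $O(N^3)$ approximation of the Max-Weight rule with a fraction $(1-m)/(1+m)$ of the stability region, where $m$ measures the heterogeneity of the residual interference. This guarantee is void for $m\ge1$. We give a deterministic $O(N^3)$ policy whose fraction is positive and strictly larger for every $m>0$. We then give randomized policies, polynomial in $N$ for fixed $m$ and accuracy, whose fractions approach $1-m$ for $m\le1/2$ and reach $(2-o(1))\ln m/m$ as $m\to\infty$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, both fractions are asymptotically optimal among polynomial-time approximations of Max-Weight: the first, to first order in $m$, under the Small-Set Expansion Hypothesis, and the second under the Unique Games Conjecture. The order $\ln m/m$ is optimal under $\mathrm{NP}\ne\mathrm{RP}$ alone.

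## I. Introduction

In a time-division duplex (TDD) network that uses interference alignment (IA), each active pair imposes two costs. Its pilots shorten the data phase, and the quantization of its channels on the backhaul leaks interference to the other receivers. The Max-Weight rule [2] balances these costs optimally, but it searches over $2^N$ subsets in every slot.

Deghel, Assaad, Debbah and Ephremides [1] solved this search efficiently for equal path losses. For general path losses, they replaced the interference coefficients at each receiver by their average. Their main result for that case, [1, Theorem 8], gives the resulting $O(N^3)$ policy a fraction of the stability region that can be written as
$$\beta_{\rm A}=\frac{1-m}{1+m},$$
where $m$ is the heterogeneity defined in Section II. The derivation uses a first-order expansion of the rates, and the fraction vanishes at $m=1$. Weak interference does not keep $m$ small: if half of the coefficients at each receiver equal $0.08$ and the others are zero, then $m=(N-1)/48$.

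A policy that obtains a fraction of the maximum weight stabilizes the same fraction of the region [3]. The pick-and-compare rule [4] stabilizes the whole region at low cost per slot, but its backlog bound is exponential in $N$. In general networks, low complexity, high throughput and low delay are incompatible under standard assumptions [5]. Product-form rates also arise under Rayleigh fading, where [6], [7] reduce weighted link selection to its non-fading version, with a constant loss in [7]. These reductions give no guarantee in terms of $m$.

The closest algorithmic results concern hard conflicts on sparse graphs of degree $\Delta$. Building on [8], Halperin [9] obtained a fraction $\Omega(\log\Delta/(\Delta\log\log\Delta))$ for independent sets, and [10] extended this to directed conflicts. For unweighted independent sets, [11] gains nearly another logarithmic factor, which almost matches the hardness results of [12], [13]. Our problem differs in that conflicts are soft, the total interference at a receiver is not bounded in terms of $m$, and probing couples all pairs.

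In this paper, we determine the asymptotic behavior of the best fraction $\beta^*(m)$ that a polynomial-time approximation of Max-Weight can guarantee:
$$\beta^*(m)=1-m+o(m)\quad(m\to0),\qquad \beta^*(m)=(2+o(1))\frac{\ln m}{m}\quad(m\to\infty).$$
The lower bounds are unconditional, and they use the product formula for the rates without expanding it. The upper bounds assume $\mathrm{NP}\neq\mathrm{RP}$. The first also assumes the Small-Set Expansion Hypothesis [14]. The second also assumes the Unique Games Conjecture [15], a proof of which appears in the preprint [16]. Without that conjecture we obtain the upper bound with $4$ in place of $2$. We also improve on $\beta_{\rm A}$ at the original complexity $O(N^3)$.

Several tools are borrowed. Guessing linear forms and then solving a linear program follows [17], and we bound the number of guesses by the perceptron argument [18]. Lemma 6 adapts the method of Kleitman and Winston [19]. Converting Gaussian projections into activation probabilities follows [8], [20]. The reduction for large $m$ uses the gadget and the influence decoding of [21], in the parameter regime of [12].

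Section II describes the model, and Section III derives properties of the average rates. Section IV presents the policies and Section V the upper bounds. Section VI compares the fractions numerically, and Section VII concludes.

*Notation:* We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. Auxiliary parameters are local to the subsection that introduces them.

## II. System Model

### A. Rate Model

There are $N\ge2$ pairs. In each slot, a central scheduler activates a subset $\mathcal L\subseteq[N]$ of cardinality $L$, knowing the queue lengths and the channel statistics. Probing one pair takes a fraction $\theta$ of the slot, where $N\theta<1$. An inactive pair has rate zero, and an active pair $k$ has average rate
$$r_k(\mathcal L)=(1-L\theta)\,c_k\prod_{i\in\mathcal L}(1-g_{ki}).\tag{1}$$
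Here $c_k>0$ is the rate without interference or probing, $g_{ki}\in[0,1)$ is the loss caused by transmitter $i$, and $g_{kk}=0$.

We take (1) as the model. It covers both the hypergeometric formula of [1, Theorem 1] and the simplified formula used in [1, Theorem 8]. In both, $g_{ki}$ increases continuously from $0$ toward $1$ with the ratio of the cross gain to the direct gain. Hence general path losses produce every such matrix $(g_{ki})$. As in [1], we assume enough antennas for IA to be feasible.

### B. Queue Dynamics and Approximate Policies

The queues evolve as
$$q_k(t+1)=(q_k(t)-B_k(t))^++A_k(t).$$
The arrivals are i.i.d. over slots, with mean vector $\mathbf a$ and $0\le A_k\le A_{\max}$. The service satisfies $0\le B_k\le B_{\max}$, and its mean given the past and the decision is $r_k(\mathcal L(t))$. The stability region $\Lambda$ consists of the nonnegative vectors dominated by a convex combination of the vectors $\mathbf r(\mathcal L)$.

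For a queue vector $\mathbf q$, put
$$w_k=c_kq_k,\qquad W(\mathcal L)=\mathbf r(\mathcal L)\cdot\mathbf q,\qquad W^*=\max_{\mathcal L}W(\mathcal L).$$

**Definition 1** (Approximate Policy [1]). A policy is *$\beta$-approximate* if, for every $\mathbf q$, its decision satisfies $\mathbb E\,W(\mathcal L)\ge\beta W^*$.

The following standard lemma, based on [3], [4], gives the queueing consequences.

**Lemma 1.** *If $\mathbf a+\delta\mathbf 1\in\beta\Lambda$ for some $\delta>0$, a $\beta$-approximate policy satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_k\mathbb E\,q_k(t)\le\frac{N(A_{\max}^2+B_{\max}^2)}{2\delta}.\tag{2}$$
*With $O(N^2)$ additional operations per slot, the policy can be made stable in the whole interior of $\Lambda$ while retaining (2).*

*Proof.* The conditional drift of $\frac12\|\mathbf q\|^2$ is at most
$$\tfrac N2(A_{\max}^2+B_{\max}^2)+\mathbf q\cdot\mathbf a-\beta W^*.$$
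Since $\mathbf q\cdot(\mathbf a+\delta\mathbf 1)\le\beta W^*$, summing over slots gives (2).

For the second claim, use the best of three subsets: the output of the policy, the previous decision, and the next entry in a cyclic list of all subsets. Each weight changes by at most a constant $C$ per slot. After $2^N$ slots, the chosen weight is therefore always at least $W^*-2^{N+1}C$. The drift argument then also applies with $\beta=1$ and a larger constant. ∎

Thus $\beta$ is a fraction of the region on which the backlog bound is linear in $N$.

### C. Heterogeneity

**Definition 2** (Heterogeneity). Let $\bar g_k=\frac1{N-1}\sum_{i\ne k}g_{ki}$. The heterogeneity of the system is
$$\max_k\ \frac1{1-\bar g_k}\sum_{i\ne k}(g_{ki}-\bar g_k)^+ .$$

In [1, Theorem 8], $\beta_{\rm A}=(1+m_1)/(1+m_2)$. The numbers $m_1$ and $m_2$ are the minimum and maximum, over $\mathcal L$ and $k\in\mathcal L$, of
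$$-(1-\bar g_k)^{-1}\sum_{i\in\mathcal L\setminus\{k\}}(g_{ki}-\bar g_k).$$
The deviations in each row sum to zero, so $m_2=-m_1$ equals the heterogeneity. This gives the form of $\beta_{\rm A}$ stated in Section I. From now on, $m>0$ is a given upper bound on the heterogeneity.

**Definition 3** (Optimal Fraction). For fixed $m$, let $\beta^*(m)$ be the supremum of those $\beta$ for which some randomized polynomial-time algorithm is $\beta$-approximate on all systems of heterogeneity at most $m$. The input consists of the rational numbers $\theta,c_k,g_{ki},q_k$.

Complexities below count arithmetic operations. In the randomized policies, polynomially many bits of precision suffice to change the guarantees by an arbitrarily small amount.

## III. Properties of the Average Rates

We use two elementary inequalities:
$$1-pg\ge(1-p)^g\quad(0\le p,g<1),\qquad 1-x\ge e^{-x/(1-a)}\quad(0\le x\le a<1).\tag{3}$$

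For $i\ne k$, define the *clipped coefficient*, the *deficit* and the *excess* by
$$h_{ki}=\min\{g_{ki},\bar g_k\},\qquad d_{ki}=\bar g_k-h_{ki},\qquad \xi_{ki}=\frac{(g_{ki}-\bar g_k)^+}{1-\bar g_k}.$$
All three are set to zero for $i=k$. The *load* of $\mathcal L$ on pair $k$ is $\ell_k(\mathcal L)=\sum_{i\in\mathcal L}g_{ki}$.

**Lemma 2.** *We have $1-g_{ki}=(1-h_{ki})(1-\xi_{ki})$ and*
$$\sum_i\xi_{ki}=\sum_i\frac{d_{ki}}{1-\bar g_k}\le m.$$
*If $k\in\mathcal L$, then $|\ell_k(\mathcal L)-(L-1)\bar g_k|\le m$.*

*Proof.* The identity follows by considering the cases $g_{ki}\le\bar g_k$ and $g_{ki}>\bar g_k$. The positive and negative deviations from $\bar g_k$ have the same total, which is at most $(1-\bar g_k)m$. This gives the other claims. ∎

**Lemma 3.** *If the pairs are activated independently with probabilities $p_i$, then*
$$\mathbb E\,r_k(\mathcal L)\ge c_kp_k\Big(1-\theta-\theta\sum_{i\ne k}p_i\Big)\prod_i(1-g_{ki}p_i).$$

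*Proof.* Let $X_i$ indicate that $i$ is active, and let $\Pi=\prod_i(1-g_{ki}X_i)$. For $j\ne k$,
$$\mathbb E[X_j\Pi]=p_j(1-g_{kj})\prod_{i\ne j}(1-g_{ki}p_i)\le p_j\,\mathbb E\,\Pi .$$
Now take expectations in $r_k=c_kX_k(1-\theta-\theta\sum_{j\ne k}X_j)\Pi$. ∎

Call $\mathcal L$ *$\lambda$-light* if $\ell_k(\mathcal L)\le\lambda$ for all $k\in\mathcal L$. Little is lost by considering only such subsets.

**Lemma 4.** *For every $\lambda>0$, some $\lambda$-light subset $\mathcal L_0$ satisfies $W(\mathcal L_0)\ge\big(1-2(2/e)^\lambda\big)W^*$.*

*Proof.* Let $\mathcal L^*$ be optimal, with cardinality $L^*$ and loads $\ell_k$. Keep each member independently with probability $1/2$. Removing pairs can only increase the probing factor, so (3) gives
$$W^*\ge\tfrac12(1-L^*\theta)\sum_{k\in\mathcal L^*}w_k2^{-\ell_k}.$$
The members with $\ell_k>\lambda$ therefore contribute at most
$$(1-L^*\theta)\sum_{k\in\mathcal L^*:\,\ell_k>\lambda}w_ke^{-\ell_k}\le2(2/e)^\lambda W^*$$
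to $W(\mathcal L^*)$. Delete them. The remaining subset is $\lambda$-light, and the rates of its members do not decrease. ∎

## IV. Algorithmic Design and Performance Analysis

Each policy below generates candidate subsets and schedules the one of largest weight. It therefore suffices to exhibit one candidate with the required expected weight. We assume $W^*>0$.

### A. A Deterministic Policy of Complexity $O(N^3)$

The first policy keeps the strongest interferer of each receiver exact when $m\le1$. When $m>1$, it thins out a subset chosen with optimistic rates.

**Theorem 1.** *There is a deterministic $\beta_1(m)$-approximate policy of complexity $O(N^3)$, where*
$$\beta_1(m)=\begin{cases}e^{-2m},&m\le1,\\[2pt] \dfrac1{e(2m+1)},&m>1.\end{cases}$$
*For every $m>0$, we have $\beta_1(m)>\max\{0,(1-m)/(1+m)\}$.*

*Proof.* The last claim follows from $\ln\frac{1+m}{1-m}>2m$ for $0<m<1$.

**Step 1: A surrogate rate for $m\le1$.** Let $i(k)\ne k$ maximize $\xi_{ki}$, and put $\xi_k=\xi_{k,i(k)}$. For $k\in\mathcal L$, define
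$$\tilde r_k(\mathcal L)=(1-L\theta)c_k(1-\bar g_k)^{L-1}\big(1-\xi_k1_{\{i(k)\in\mathcal L\}}\big).$$
Then
$$\frac{r_k(\mathcal L)}{\tilde r_k(\mathcal L)}=\prod_{i\in\mathcal L}\Big(1+\frac{d_{ki}}{1-\bar g_k}\Big)\prod_{i\in\mathcal L\setminus\{i(k)\}}(1-\xi_{ki}).$$
By Lemma 2, this ratio is at most $e^m$. By (3), it is at least $\exp\big(-\frac{m-\xi_k}{1-\xi_k}\big)$, which is at least $e^{-m}$ because $m\le1$. A maximizer of $\tilde{\mathbf r}(\mathcal L)\cdot\mathbf q$ thus has weight at least $e^{-2m}W^*$.

**Step 2: Maximizing the surrogate.** Fix $L$. The objective is a sum of vertex and edge terms on the graph with edges $\{k,i(k)\}$. Each component has at most as many edges as vertices, and hence at most one cycle. Within a component, we try both states of one cycle vertex, which leaves a forest.

For each rooted subtree, tabulate the best value for each state of the root and each number of active pairs. Merging the tables of two disjoint parts with $n_1$ and $n_2$ vertices costs $O(n_1n_2)$, and components are merged in the same way. Any two vertices are charged $O(1)$ times. The cost is therefore $O(N^2)$ for each $L$.

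**Step 3: The case $m>1$.** For each $L$, let $\rho_k(L)$ be the product of the $L-1$ largest factors $1-g_{ki}$ with $i\ne k$. Let $\lambda_k(L)$ be the sum of the corresponding $g_{ki}$, so that $\rho_k(L)\le e^{-\lambda_k(L)}$. Let $\mathcal M_L$ consist of the $L$ pairs with the largest values of $w_k\rho_k(L)$. When $L$ is the optimal cardinality,
$$W^*\le(1-L\theta)\sum_{k\in\mathcal M_L}w_k\rho_k(L).$$

Lemma 2 gives $\ell_k(\mathcal M_L)\le\lambda_k(L)+2m$ for $k\in\mathcal M_L$. With $p=1/(2m+1)$, (3) yields
$$p\prod_{i\in\mathcal M_L}(1-pg_{ki})\ge p(1-p)^{2m}(1-p)^{\lambda_k(L)}\ge\frac{\rho_k(L)}{e(2m+1)}.$$

The function $\sum_{k\in\mathcal M_L}w_kp_k\prod_{i\in\mathcal M_L}(1-g_{ki}p_i)$ is affine in each $p_i$. Starting from $p_i=p$, move each coordinate to $0$ or $1$ without decreasing it. If the products are stored, this costs $O(N)$ per coordinate. The resulting subset has at most $L$ members, so its weight is at least $W^*/(e(2m+1))$. Trying all $L$ costs $O(N^3)$. ∎

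### B. Removing the Loss Due to the Deficits

For small $m$, the deficits and the excesses each account for half of the loss in $\beta_{\rm A}=1-2m+O(m^2)$. The next policy removes the first half.

Fix $\epsilon\in(0,1/10]$, and choose $\lambda=O(\ln(1/\epsilon))$ with $\lambda\ge1$ and $2(2/e)^\lambda\le\epsilon$. Put
$$C=\lambda+m,\qquad L_0=2C/\epsilon,\qquad \mathcal K_L=\{k:(L-1)\bar g_k\le C\}.$$
By Lemma 2, every $\lambda$-light subset of cardinality $L$ lies in $\mathcal K_L$. For $L>L_0$ and $k\in\mathcal K_L$,
$$h_{ki}\le\bar g_k\le2C/L\le\epsilon.\tag{4}$$

**Lemma 5.** *For each $L>L_0$, one can list $N^{O(1+Cm/\epsilon^2)}$ vectors $\hat{\mathbf h}$ with the following property. For every $\mathcal L$ of cardinality $L$, some listed vector satisfies*
$$\Big|\hat h_k-\sum_{i\in\mathcal L}h_{ki}\Big|\le2\epsilon\qquad\text{for all }k\in\mathcal K_L.$$

*Proof.* Let $\mathbf s$ be the indicator vector of $\mathcal L$, and let $\mathbf d_k=(d_{ki})_i$. For $k\in\mathcal K_L$, we have $\|\mathbf d_k\|^2\le\bar g_km\le2Cm/L$.

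Start with $\mathbf z=\mathbf 0$. While some $k\in\mathcal K_L$ satisfies $|\mathbf d_k\cdot(\mathbf s-\mathbf z)|>\epsilon$, add $\pm\epsilon\,\mathbf d_k/\|\mathbf d_k\|^2$ to $\mathbf z$, using the sign of that inner product. Each step decreases $\|\mathbf s-\mathbf z\|^2$ by at least
$$\epsilon^2/\|\mathbf d_k\|^2\ge\epsilon^2L/(2Cm).$$
Since $\|\mathbf s\|^2=L$, there are at most $2Cm/\epsilon^2$ steps.

Set $\hat h_k=L\bar g_k-\mathbf d_k\cdot\mathbf z$. Since $\sum_{i\in\mathcal L}h_{ki}=|\mathcal L\setminus\{k\}|\,\bar g_k-\mathbf d_k\cdot\mathbf s$, the error is at most $\bar g_k+\epsilon\le2\epsilon$. The vector $\mathbf z$ is determined by the sequence of indices and signs, and we list all such sequences. ∎

**Algorithm 1.**

1. Take every subset of cardinality at most $L_0$ as a candidate.
2. For each $L$ with $L_0<L\le N$ and each $\hat{\mathbf h}$ from Lemma 5, maximize $\sum_kw_ke^{-\hat h_k}x_k$ over $\mathbf x\in[0,1]^{\mathcal K_L}$, subject to
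$$\sum_ix_i\le L,\qquad\sum_ih_{ki}x_i\le\hat h_k+2\epsilon\quad(k\in\mathcal K_L).$$
3. For each feasible program, form a candidate by activating each $k\in\mathcal K_L$ independently with probability $px_k$, where $p=(1-\epsilon)\min\{1,1/(2m)\}$.

**Theorem 2.** *Algorithm 1 has complexity $N^{O(C/\epsilon+Cm/\epsilon^2)}$ and is $(1-6\epsilon)\beta_2(m)$-approximate, where*
$$\beta_2(m)=\begin{cases}1-m,&m\le1/2,\\ 1/(4m),&m\ge1/2.\end{cases}$$
*In particular, $\beta^*(m)\ge\beta_2(m)$.*

*Proof.* The complexity follows from Lemma 5. Let $\mathcal L_0$ be given by Lemma 4, and let $L=|\mathcal L_0|$. If $L\le L_0$, then $\mathcal L_0$ is a candidate and we are done.

Otherwise, consider the vector $\hat{\mathbf h}$ that Lemma 5 associates with $\mathcal L_0$. The indicator of $\mathcal L_0$ is feasible, so the optimal solution $\mathbf x$ satisfies
$$(1-L\theta)\sum_kw_ke^{-\hat h_k}x_k\ge e^{-2\epsilon}W(\mathcal L_0)\ge e^{-2\epsilon}(1-\epsilon)W^*.$$

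Put $p_i=px_i$. Since $L\ge1/\epsilon$, we have $1+\sum_ip_i\le L$. The probing factor in Lemma 3 is thus at least $1-L\theta$.

Lemma 2 gives $1-g_{ki}p_i\ge(1-h_{ki}p_i)(1-\xi_{ki}p_i)$ and $\prod_i(1-\xi_{ki}p_i)\ge1-pm$. By (3), (4) and $p\le1-\epsilon$,
$$\prod_i(1-h_{ki}p_i)\ge\exp\Big(-\sum_ih_{ki}x_i\Big)\ge e^{-\hat h_k-2\epsilon}.$$
The candidate therefore has expected weight at least $p(1-pm)e^{-4\epsilon}(1-\epsilon)W^*$. Finally, $p(1-pm)\ge(1-\epsilon)\beta_2(m)$. ∎

### C. A Policy for Large Heterogeneity

The previous fractions have order $1/m$. To gain a logarithmic factor, we correlate the activation decisions.

Fix $\epsilon\in(0,1/10]$ and put $\lambda=\ln m$, where $m$ is large. In this subsection, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$ for fixed $\epsilon$, uniformly over systems, queue vectors and pairs.

The row sums of $(h_{ki})$ can be arbitrarily large. We first show that most of a light subset lies in a set on which these sums are small.

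**Lemma 6.** *One can list $N^{O(1/\epsilon)}$ couples $(b,\mathcal U)$, with $b\in[0,1)$ and $\mathcal U\subseteq[N]$, with the following property. For every nonempty $\lambda$-light $\mathcal L$, some listed couple satisfies*
$$\mathcal L\subseteq\mathcal K(b,\mathcal U):=\Big\{k:\bar g_k\le b,\ \sum_{i\in\mathcal U}h_{ki}\le\epsilon m\Big\},\qquad b\,|\mathcal L\setminus\mathcal U|\le\frac{19\lambda}{\epsilon^2}.$$

*Proof.* Let $k_0\in\mathcal L$ maximize $\bar g_k$, and put $b=\bar g_{k_0}$. If $b=0$, take $\mathcal U=\emptyset$. Otherwise, start with
$$\mathcal U=\{i\ne k_0:g_{k_0i}<b/2\}.$$
Each member has $d_{k_0i}>b/2$, so $|\mathcal U|\le2m/b$. Lightness gives $|\mathcal L\setminus\mathcal U|\le1+2\lambda/b$.

While some $k\in\mathcal L$ has $\sum_{i\in\mathcal U}h_{ki}>\epsilon m$, delete from $\mathcal U$ all $i$ with $g_{ki}\ge\epsilon b/4$. The surviving indices contribute at most $(\epsilon b/4)(2m/b)=\epsilon m/2$ to this sum. Each deleted index contributes at most $b$. More than $\epsilon m/(2b)$ indices are therefore deleted, and there are at most $4/\epsilon$ steps.

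By lightness, each step deletes at most $4\lambda/(\epsilon b)$ members of $\mathcal L$. At termination,
$$b|\mathcal L\setminus\mathcal U|\le1+2\lambda+16\lambda/\epsilon^2\le19\lambda/\epsilon^2.$$
The couple is determined by $k_0$ and the indices used in the steps. We list all such sequences. ∎

For a listed couple, write $\mathcal K=\mathcal K(b,\mathcal U)$. Consider the following semidefinite program in vectors $\mathbf v_0$ and $\mathbf v_k$, $k\in\mathcal K$, where $x_k=\|\mathbf v_k\|^2$ and $y_{ki}=\mathbf v_k\cdot\mathbf v_i$:
$$\begin{aligned}\text{maximize}\quad&\sum_kw_kx_k\\ \text{subject to}\quad&\|\mathbf v_0\|=1,\qquad\mathbf v_0\cdot\mathbf v_k=x_k,\qquad0\le y_{ki}\le x_i\quad(i\neq k),\\ &\sum_ig_{ki}y_{ki}\le\lambda x_k,\qquad b\sum_{i\in\mathcal K\setminus\mathcal U}x_i\le19\lambda/\epsilon^2.\end{aligned}\tag{5}$$
The point $x_k=1/(2N)$, $y_{ki}=1/(4N^2)$ for $i\ne k$ is strictly feasible, and the optimum is at least $\max_{k\in\mathcal K}w_k$. A feasible solution within a factor $1-1/m$ of the optimum can thus be computed in polynomial time.

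The rounding uses the function
$$F(u)=u^2\exp\big(e^{1-u}\big).$$

**Lemma 7.** *For all $u>0$, we have $F(u)e^{-u}\le\min\{1,e^eu^2\}$.*

*Proof.* See Appendix A. ∎

**Algorithm 2.** Put $\Gamma=\sqrt{2(1-\epsilon)\ln m}$, $D=(1+2\epsilon)m$ and $\eta=m^{-\epsilon/2}$. Form one candidate for each listed couple as follows.

1. Solve (5), and discard the pairs with $x_k=0$.
2. Put $u_k=\Gamma\sqrt{x_k}$ and $\mathbf z_k=\Gamma\,\mathbf v_k/\sqrt{x_k}-\mathbf v_0$.
3. Draw a standard Gaussian vector $\mathbf G$, and put
$$Z_k=\frac{F(u_k)}D\exp\Big(\mathbf z_k\cdot\mathbf G-\tfrac12\|\mathbf z_k\|^2\Big),\qquad p_k=\min\{Z_k,\eta\}.$$
4. Given $\mathbf G$, activate the remaining pairs independently with probabilities $p_k$.

The shift by $-\mathbf v_0$ gives the identity
$$\mathbf z_k\cdot\mathbf z_i=\Gamma^2\frac{y_{ki}}{\sqrt{x_kx_i}}+1-u_k-u_i.\tag{6}$$
When $y_{ki}$ is small, the right-hand side separates into a term in $k$ and a term in $i$. This lets a single rounding handle all values of $x_k$ at once.

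**Theorem 3.** *For every $\epsilon\in(0,1/10]$, there is $m_0(\epsilon)$ such that Algorithm 2 is $(2-7\epsilon)\frac{\ln m}m$-approximate for all $m\ge m_0(\epsilon)$. Its complexity is $N^{O(1/\epsilon)}$, with an exponent independent of $m$. In particular, $\beta^*(m)\ge(2-o(1))\ln m/m$.*

*Proof.* The complexity follows from Lemma 6. Take $\mathcal L_0$ from Lemma 4 and its couple from Lemma 6. Setting $\mathbf v_k=\mathbf v_0$ on $\mathcal L_0$ and $\mathbf v_k=\mathbf 0$ elsewhere is feasible for (5). The computed solution therefore satisfies
$$(1-\theta)\sum_kw_kx_k\ge(1-o(1))W^*.\tag{7}$$

Fix a remaining pair $k$. All sums and products over $i$ below range over remaining pairs. Let $\mathbb P_k$ and $\mathbb E_k$ refer to the law under which $\mathbf G$ is Gaussian with mean $\mathbf z_k$ and identity covariance. For every nonnegative function $\Phi$,
$$\mathbb E[Z_k\Phi(\mathbf G)]=\frac{F(u_k)}D\,\mathbb E_k\Phi(\mathbf G),\qquad\mathbb E_kZ_i=\frac{F(u_i)}De^{\mathbf z_k\cdot\mathbf z_i}.\tag{8}$$

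**Step 1: Truncation is rare.** By (6), $\|\mathbf z_k\|^2=\Gamma^2+1-2u_k$. Under $\mathbb P_k$, the variable $\ln Z_k$ is Gaussian with variance at most $2\ln m+1$. By Lemma 7, its mean is
$$\ln\frac{F(u_k)}D+\tfrac12\|\mathbf z_k\|^2\le-\ln m+\frac{\Gamma^2+1}2=-\epsilon\ln m+\frac12 .$$
Chebyshev's inequality gives
$$\mathbb P_k\{Z_k>\eta\}\le\frac{4(2\ln m+1)}{(\epsilon\ln m-1)^2}=o(1).\tag{9}$$

**Step 2: The expected interference.** Put $\psi_i=F(u_i)e^{-u_i}$. We have $g_{ki}\le\xi_{ki}+h_{ki}$ and $h_{ki}\le b$. Using Lemma 7, the definition of $\mathcal K$ and the last constraint of (5), we obtain for large $m$
$$\sum_ig_{ki}\psi_i\le m+\epsilon m+be^e\Gamma^2\sum_{i\notin\mathcal U}x_i\le(1+\epsilon)m+\frac{38e^e\ln^2m}{\epsilon^2}\le D.\tag{10}$$

Let $I_k=\sum_ig_{ki}p_i$. Call $i$ *near* if $y_{ki}>x_k/\ln^4m$, and *far* otherwise.

By (5), the coefficients $g_{ki}$ of the near indices sum to at most $\ln^5m$. They contribute at most $\eta\ln^5m=o(1)$ to $I_k$.

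For a far index, the constraint $y_{ki}\le x_i$ gives
$$\frac{y_{ki}}{\sqrt{x_kx_i}}\le\sqrt{\frac{y_{ki}}{x_k}}\le\frac1{\ln^2m}.$$
By (6) and (8), such an index satisfies $\mathbb E_kp_i\le e^{2/\ln m}e^{1-u_k}\psi_i/D$. Summing and applying (10), we get
$$\mathbb E_kI_k\le e^{1-u_k}+o(1).\tag{11}$$

**Step 3: The expected rate.** By (3), $\prod_i(1-g_{ki}p_i)\ge e^{-I_k/(1-\eta)}$. Also, $p_k\ge Z_k1_{\{Z_k\le\eta\}}$. Combining (8), (9), (11) and Jensen's inequality gives
$$\begin{aligned}\mathbb E\Big[p_k\prod_i(1-g_{ki}p_i)\Big]&\ge\frac{F(u_k)}D\Big(\mathbb E_ke^{-I_k/(1-\eta)}-\mathbb P_k\{Z_k>\eta\}\Big)\\&\ge\frac{F(u_k)}D\Big(\exp\big(-e^{1-u_k}\big)-o(1)\Big)\\&\ge(1-o(1))\frac{u_k^2}D.\end{aligned}$$
The last step is uniform in $u_k$, because $\exp(-e^{1-u})\ge e^{-e}$ for $u\ge0$.

Since $\theta(N-1)<1-\theta$ and $p_i\le\eta$, the probing factor in Lemma 3 is at least $(1-\theta)(1-\eta)$. Apply that lemma conditionally on $\mathbf G$, substitute $u_k^2=\Gamma^2x_k$, and use (7):
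$$\mathbb E\,W(\mathcal L)\ge(1-o(1))\frac{\Gamma^2}DW^*=(1-o(1))\frac{2(1-\epsilon)}{1+2\epsilon}\,\frac{\ln m}m\,W^*.$$
The result follows from $2(1-\epsilon)/(1+2\epsilon)\ge2-6\epsilon$. ∎

## V. Limits of Polynomial-Time Approximate Policies

In the following reductions, all $c_k$ are equal and we specify rational weights $w_k$. A common scaling turns these weights into integer queue lengths.

To bound the heterogeneity, we use the fact that $(g-x)/(1-x)$ decreases in $x$. If $g_{ki}\ge b\ge0$ for all $i\neq k$, then $\bar g_k\ge b$, and hence
$$\sum_i\xi_{ki}\le\sum_{i\ne k}\frac{g_{ki}-b}{1-b}.\tag{12}$$

**Lemma 8.** *Let $0<W_0<W_1$ be constants. Suppose it is NP-hard to distinguish $W^*\ge W_1$ from $W^*\le W_0$ on systems of heterogeneity at most $m$. Then $\beta^*(m)\le W_0/W_1$ unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* An output never has weight above $W^*$. In the first case, a $\beta$-approximate algorithm therefore returns a weight above $W_0$ with probability at least $\beta-W_0/W_1$. In the second case it never does. If $\beta>W_0/W_1$, repetition gives an RP algorithm. ∎

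### A. Large Heterogeneity

A *unique game* consists of a probability distribution on the edges $e=(u,v)$ of a bipartite graph with sides $X$ and $Y$, and a permutation $\pi_e$ of $[R]$ for each edge. A labeling $\chi$ satisfies $e$ if $\pi_e(\chi(u))=\chi(v)$. Vertices are measured by the marginals of the edge distribution.

Let $\mathrm{UG}(\vartheta)$ be the following statement. For every $\delta>0$, there is $R$ for which it is NP-hard to distinguish between:

- **Yes:** some labeling satisfies all edges incident to a set $Y'\subseteq Y$ of measure at least $\vartheta-\delta$;
- **No:** every labeling satisfies edges of total probability at most $\delta$.

The Unique Games Conjecture implies $\mathrm{UG}(1)$ [22]. The statement $\mathrm{UG}(1/2)$ is a theorem of Bhangale and Khot [13]. A random labeling satisfies a fraction $1/R$ of the edges on average, so we may assume $R\ge1/\delta$.

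Put $\kappa=\lceil2\ln m\rceil$ and $\mu_0=1/(m\ln m)$. Give $[\kappa]^R$ the uniform measure. Let $\mathsf T$ be the Markov operator that independently replaces each coordinate by a uniformly chosen different symbol.

For a function $f$ on $[\kappa]^R$, let $\mathrm{Inf}_j^{\le n}(f)$ be the sum of its squared Fourier coefficients of degree at most $n$ that involve coordinate $j$. This quantity is convex in $f$. If $0\le f\le1$, it is at most $1$, and its sum over $j$ is at most $n$.

**Lemma 9.** *For each large $m$, there are $\tau\in(0,1]$ and $n_0\ge1$, independent of $R$, with the following property. Every $f:[\kappa]^R\to[0,1]$ with $\max_j\mathrm{Inf}_j^{\le n_0}(f)<\tau$ satisfies*
$$\mathbb E\big[fe^{-m\mathsf Tf}\big]\le\frac{1+o(1)}m,$$
*where the $o(1)$ term depends only on $m$.*

*Proof.* See Appendix B. ∎

**Theorem 4.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. As $m\to\infty$,*
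$$\beta^*(m)\le(4+o(1))\frac{\ln m}m.$$
*If the Unique Games Conjecture also holds, then*
$$\beta^*(m)=(2+o(1))\frac{\ln m}m.$$

*Proof.* By Theorem 3, it suffices to derive the upper bound $(2/\vartheta+o(1))\ln m/m$ from $\mathrm{UG}(\vartheta)$. Since $\beta^*$ is nonincreasing, we may take $m$ to be an integer. Choose $\delta<\mu_0\tau^2/(4n_0)$, so that $R\ge m\ln m$.

**Step 1: The network.** There is one pair for each $(v,x)\in Y\times[\kappa]^R$. Its weight is the measure of $v$ times $\kappa^{-R}$. Define a Markov matrix $P$ by the following move from $(v,x)$:

1. Draw an edge $e=(u,v)$ conditionally on $v$.
2. Draw $y$ by applying $\mathsf T$ to $x\circ\pi_e$.
3. Draw an edge $e'=(u,v')$ conditionally on $u$, and move to $(v',y\circ\pi_{e'}^{-1})$.

Every entry of $P$ is at most $2^{-R}$. For $i\ne k$, set $g_{ki}=mP(k,i)<1$. By (12) with $b=0$, the heterogeneity is at most $m$. Take any $\theta<1/N$.

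**Step 2: Yes instances.** Activate the pairs $(v,x)$ with $v\in Y'$ and $x_{\chi(v)}=1$. In a move from such a pair, $y_{\chi(u)}\ne1$. The destination is therefore inactive: either $v'\notin Y'$, or its coordinate $\chi(v')$ equals $y_{\chi(u)}$. The active pairs do not interfere, and there are at most $N/\kappa$ of them. Hence
$$W^*\ge\Big(1-\frac1\kappa\Big)\frac{\vartheta-\delta}\kappa=\frac{\vartheta-o(1)}{2\ln m}.$$

**Step 3: No instances.** Let $f$ be the indicator of any subset $\mathcal L$, and write $f_v=f(v,\cdot)$. For $u\in X$, define
$$f_u(y)=\mathbb E_{e=(u,v)\mid u}\,f_v(y\circ\pi_e^{-1}).$$
Then $Pf(v,x)=\mathbb E_{e\mid v}(\mathsf Tf_u)(x\circ\pi_e)$. The omitted diagonal of $P$ costs a factor of at most $\exp(m2^{-R})=1+o(1)$. By Jensen's inequality,
$$W(\mathcal L)\le(1+o(1))\,\mathbb E_{v,x}\big[fe^{-mPf}\big]\le(1+o(1))\,\mathbb E_u\mathbb E_y\big[f_ue^{-m\mathsf Tf_u}\big].\tag{13}$$

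Call $u$ *influential* if $\mathrm{Inf}_j^{\le n_0}(f_u)\ge\tau$ for some $j$, and label it with such a $j$. By convexity, a random edge at $u$ satisfies $\mathrm{Inf}^{\le n_0}_{\pi_e(j)}(f_v)\ge\tau/2$ with probability at least $\tau/2$.

Each $f_v$ has at most $2n_0/\tau$ coordinates with that much influence. Label $v$ with a uniformly random one, if one exists. If the influential vertices had measure at least $\mu_0$, this labeling would satisfy an expected fraction of at least $\mu_0\tau^2/(4n_0)>\delta$ of the edges.

The influential vertices thus have measure less than $\mu_0=o(1/m)$. Lemma 9 and (13) now give $W^*\le(1+o(1))/m$, and Lemma 8 completes the proof. ∎

### B. Small Heterogeneity

Let $P$ be the random-walk matrix of a regular graph on $n$ vertices, and write $\langle f,f'\rangle=\frac1n\sum_vf(v)f'(v)$. The Small-Set Expansion Hypothesis [14] states that, for every $\eta>0$, there is $\delta>0$ for which it is NP-hard to distinguish between:

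- **Yes:** some set $S$ of $\delta n$ vertices has $\langle1_S,P1_S\rangle\ge(1-\eta)\delta$;
- **No:** every set $S$ of $\delta n$ vertices has $\langle1_S,P1_S\rangle\le\eta\delta$.

We may assume that $\delta n$ is an integer and is at least $4$.

**Theorem 5.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and the Small-Set Expansion Hypothesis. Then*
$$\beta^*(m)=1-m+o(m)\qquad(m\to0).$$

*Proof.* Theorem 2 gives the lower bound. For the upper bound, fix an integer $J\ge5$, put $\eta=1/(100J^2)$, and take the corresponding $\delta$. By monotonicity, it suffices to treat small rational $m$. Constants in $O(\cdot)$ may depend on $J$ and $\delta$.

**Step 1: The network.** Put
$$M=\Big\lceil\frac1{\delta m^2}\Big\rceil,\qquad b=\frac1{\delta Mn},\qquad\omega=\frac m{J\delta},$$
so that $nb\le m^2$. Each vertex carries $M$ *main* pairs of weight $b$ and one *auxiliary* pair of weight $\omega/n$. Take $\theta=m^2/N$.

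Auxiliary pairs receive no interference. For a main pair $k$ at vertex $v$ and any $i\ne k$, set
$$1-g_{ki}=\begin{cases}1-b,&\text{if $i$ is a main pair},\\(1-b)\big(1-mP(v,v')\big),&\text{if $i$ is the auxiliary pair at $v'$.}\end{cases}$$
By (12), the heterogeneity is at most $m$.

**Step 2: Yes instances.** Activate the $1/b$ main pairs on $S$ and the auxiliary pairs outside $S$. The product in (1) for a main pair at $v$ is at least
$$(1-b)^{1/b+n}\big(1-m(1-P1_S(v))\big).$$
Since $(1-b)^{1/b+n}=e^{-1}-O(m^2)$, we obtain
$$W^*\ge\omega-\frac mJ+\frac{1-m\eta}e-O(m^2).\tag{14}$$

**Step 3: No instances.** Consider a subset $\mathcal L$ with $t/b$ main pairs. Let $f(v)$ be the active fraction of the main pairs at $v$, so that $f$ has mean $t\delta$. Let $I$ be the set of vertices whose auxiliary pair is inactive, and put $\sigma=|I|/n$. Then
$$W(\mathcal L)\le\omega(1-\sigma)+\frac{e^{b-t}}\delta\big\langle f,e^{-m(1-P1_I)}\big\rangle.\tag{15}$$
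The last term is at most $e^bte^{-t}$. We distinguish three cases.

*Case $\sigma>J\delta$.* Here (15) is at most $\omega-m+e^{-1}+O(m^2)$.

*Case $t>2$.* Here (15) is at most $\omega+2e^{-2}+O(m^2)$.

*Case $\sigma\le J\delta$ and $t\le2$.* Both $f/8$ and $1_I/(4J)$ lie in the polytope of $[0,1]$-valued functions with mean at most $\delta/4$. A bilinear form attains its maximum at two extreme points of this polytope. Each extreme point has at most one fractional coordinate, so its support has size at most $\delta n/4+1\le\delta n/2$. The two supports fit in one set of $\delta n$ vertices. The No condition therefore gives
$$\langle f,P1_I\rangle\le32J\eta\delta.$$
Since $e^{-m(1-z)}\le e^{-m}+mz$ for $z\in[0,1]$, (15) is at most
$$\omega+\frac{1-m}e+32J\eta m+O(m^2).\tag{16}$$

For small $m$, (16) also covers the first two cases, so it bounds $W^*$. As $\omega=O(m)$, the ratio of (16) to (14) is at most
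$$1-m\Big(1-\frac eJ-\eta-32eJ\eta\Big)+O(m^2)\le1-\Big(1-\frac4J\Big)m+O(m^2).$$
Apply Lemma 8, let $m\to0$, and then let $J\to\infty$. ∎

## VI. Numerical Comparison

The table evaluates the guarantees to three decimals. The last row is the limit of Theorem 2 as $\epsilon\to0$.

| Heterogeneity $m$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|---|
| $\beta_{\rm A}$ of [1], complexity $O(N^3)$ | 0.818 | 0.600 | 0.333 | 0.143 | 0 | none | none |
| $\beta_1$, complexity $O(N^3)$ | 0.819 | 0.607 | 0.368 | 0.223 | 0.135 | 0.074 | 0.018 |
| $\beta_2$ | 0.900 | 0.750 | 0.500 | 0.333 | 0.250 | 0.125 | 0.025 |

Theorem 3 is omitted because it is asymptotic and we have not optimized $m_0(\epsilon)$. Algorithms 1 and 2 have large exponents, and their role is to identify what polynomial time permits.

## VII. Conclusion

Under the rate model (1), the fraction of [1, Theorem 8] can be strictly increased, and made positive for every heterogeneity, at the same complexity. With more computation, it approaches $1-m$ for $m\le1/2$ and reaches $(2-o(1))\ln m/m$ for large $m$. Under the stated complexity assumptions, these are the correct asymptotics for polynomial-time approximations of Max-Weight. Each policy satisfies the backlog bound (2) on its fraction of the region.

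The upper bounds concern approximate policies in the sense of Definition 1, with unrestricted path-loss matrices. We have not proved them for geometric path losses or for arbitrary policies with polynomial backlog. The exact value of $\beta^*(m)$ at intermediate $m$ also remains open.

## Appendix A: Proof of Lemma 7

The bound $F(u)e^{-u}\le e^eu^2$ is immediate. The bound $F(u)\le e^u$ is equivalent to $\varphi(u)\ge0$, where
$$\varphi(u)=u-e^{1-u}-2\ln u.$$
We have $\varphi(1)=0$ and $u\varphi'(u)=u+ue^{1-u}-2$.

For $u\le1$, this expression is nonpositive because $ue^{1-u}\le1$. For $1\le u\le2$, the inequality $e^{1-u}\ge2-u$ shows that it is at least $(u-1)(2-u)\ge0$. For $u\ge2$, it is positive. Thus $\varphi$ attains its minimum at $u=1$. ∎

## Appendix B: Proof of Lemma 9

The one-coordinate operator underlying $\mathsf T$ is symmetric, and its nontrivial eigenvalues have absolute value $\rho=1/(\kappa-1)$. Let $G,G'$ be standard Gaussian variables with correlation $\rho$. Put
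$$\Theta(\mu,\nu)=\mathbb P\{G<s,\ G'>s'\},$$
where the thresholds give the two events probabilities $\mu$ and $\nu$. We use two known results.

- By [21, Theorem 3.1], for every $\epsilon'>0$ there are $\tau>0$ and $n_0$, independent of $R$, with the following property. If $f,f':[\kappa]^R\to[0,1]$ have means $\mu,\nu$ and satisfy $\min\{\mathrm{Inf}_j^{\le n_0}(f),\mathrm{Inf}_j^{\le n_0}(f')\}<\tau$ for all $j$, then $\mathbb E[f'\,\mathsf Tf]\ge\Theta(\mu,\nu)-\epsilon'$.
- By reverse hypercontractivity [23], with both exponents equal to $1-\rho$, we have $\Theta(\mu,\nu)\ge(\mu\nu)^{1/(1-\rho)}$.

Put
$$\epsilon'=\frac{\mu_0^{\,2+2/(\kappa-2)}}{\ln m},\qquad\gamma=\Big(1-\frac1{\ln m}\Big)\mu_0^{\,2/(\kappa-2)},$$
and take the corresponding $\tau\le1$ and $n_0$. The choices of $\kappa$ and $\mu_0$ give $\gamma\to1/e$.

Let $f$ satisfy the hypothesis of the lemma, and let $\mu=\mathbb Ef$. If $\mu<\mu_0$, the claim is immediate. Otherwise, let $H=\{\mathsf Tf<\gamma\mu\}$, and let $\nu$ be its measure. Since $1/(1-\rho)=1+1/(\kappa-2)$, the assumption $\nu\ge\mu_0$ would give
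$$\mathbb E[1_H\mathsf Tf]\ge\mu\nu\,\mu_0^{\,2/(\kappa-2)}-\epsilon'\ge\gamma\mu\nu.$$
This contradicts the definition of $H$. Hence $\nu<\mu_0$, and
$$\mathbb E\big[fe^{-m\mathsf Tf}\big]\le\mu_0+\mu e^{-m\gamma\mu}\le\mu_0+\frac1{e\gamma m}=\frac{1+o(1)}m.\qquad∎$$
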